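# Optimized Interleaving Can Fail on Prefix Lists but Is Solvable on Considerate Lists for Every Rank Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

Interleaving compares two rankers through clicks on a combined result list. Ideally, every click on a document that the rankers place differently counts for the ranker that places it higher, while clicks that ignore relevance favor neither. Optimized Interleaving (OI) expresses this as a linear program, but it has been unknown whether the program always has a solution.

We show that it does not. With rankings of length $k$, it can be infeasible for the linear credit function when $k\ge11$ and for the inverse rank credit function when $k\ge36$. Credit functions of the two ranks that are always feasible exist, but their values must span a factor $2^{\Omega(k/\log k)}$.

We then show that the obstacle disappears when OI's prefix constraint is replaced by *considerateness*. A linear-time method, Duel Interleaving, solves the constraints for every two rankings and every rank discount. For three rankers no such guarantee is possible.

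Duel Interleaving can also be calibrated to an estimate of position bias. For users whose click probabilities depend on rank and relevance, it then has fidelity however wrong the estimate is. For position-based users and a correct estimate, it is unbiased for the A/B difference in clicks. If, in addition, click probabilities are at most $1/2$, a variant with rank-dependent credits is within a factor 32 of the least variance of any considerate unbiased method, on every instance.

## 1 Introduction

An online comparison of rankers should protect the user experience, reach the right conclusion, and need few impressions. Oosterhuis and de Rijke [9] formalized the first two demands as *considerateness* and, following Hofmann et al. [6], *fidelity*. Their Pairwise Preference Multileaving (PPM) was designed to meet both, but some clicks give it no information. They close by asking how far such losses can be avoided without bias, and how much sensitivity can be gained.

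For two rankers there is an older candidate. Optimized Interleaving (OI), due to Radlinski and Craswell [11], gives each document a credit that reflects which ranker places it higher. It then seeks a distribution over result lists under which random clicks earn no credit. No click is discarded. However, the existence of this distribution had been confirmed only empirically, for lists of length ten (see [9, Section 4.2]). Moreover, OI can disagree with an A/B test. Counterfactual estimators avoid that problem, but their guarantee depends on knowing the position bias [10].

We study three questions:

- **RQ1** Does OI always have a solution?
- **RQ2** Can a considerate method with fidelity count every click, and also agree with an A/B test?
- **RQ3** How sensitive can a considerate comparison be, and what does fidelity cost?

Our contributions are:

1. A negative answer to RQ1 for the linear and inverse rank credit functions. We also determine the range that an always-feasible credit function needs, up to logarithmic factors in the exponent (Theorems 3 and 4).
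2. A positive answer to RQ2 for two rankers and users whose click probabilities depend on rank and relevance (Theorems 7 and 8). Agreement with the A/B test requires a correct position bias estimate; fidelity does not. For three rankers the answer is negative (Proposition 5).
3. An answer to RQ3 for two rankers and position-based users with known bias. If click probabilities are bounded away from one, we find the optimal variance of considerate unbiased methods on every instance up to a constant factor, and attain it with fidelity (Theorems 9 and 11).

## 2 Related Work

Team Draft Interleaving [12] is considerate but lacks fidelity, and Probabilistic Interleaving is not considerate [6, 9]. Schuth et al. [13] extended OI to many rankers, relaxing its constraints when they cannot be met. PPM [9] draws from all considerate lists, but ignores a document pair if one member is shown before both are allowed.

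Oosterhuis and de Rijke [10] showed that team draft, probabilistic and optimized interleaving can get the sign of the click difference wrong. Their LogOpt method numerically minimizes the variance of an estimator that divides a document's exposure difference by its expected exposure. The credits in Theorem 8 have exactly this form. What is new is a logging distribution under which this estimator keeps fidelity when its propensities are wrong. The weights in Theorem 11 use document-rank probabilities, as in Li et al. [8].

Iizuka et al. [7] analyze the efficiency of interleaving for disjoint rankings. Simionato et al. [14] correct balanced interleaving with a trust bias curve, and note that the outcome can still differ from an A/B test. Cheng et al. [3] derive optimal interleaving designs for unordered assortments. These works do not address the feasibility of OI.

The basic step of our sampler selects one of two candidates and carries the other forward. This idea comes from pivotal sampling [4] and swap rounding [2]. Our additions are the schedule, the probabilities and the credits that make it solve the interleaving problem.

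## 3 A Framework for Assessing Interleaved Comparison Methods

All statements concern one query. The rankings $\mathbf l_1,\mathbf l_2$ each contain $k$ distinct documents, and $\mathcal D$ is their union. Let $\alpha(d)$ and $\beta(d)$ be the ranks of $d$ in $\mathbf l_1$ and $\mathbf l_2$, with rank $k+1$ for an absent document. Put
$$s(d)=\min(\alpha(d),\beta(d)),\qquad e(d)=\max(\alpha(d),\beta(d)).$$
We call $d$ *positive* if $\alpha(d)<\beta(d)$, *negative* if $\alpha(d)>\beta(d)$, and *tied* otherwise.

A method displays a random list $\mathbf m$ of $k$ distinct documents, observes clicks $c_r\in\{0,1\}$, and returns an outcome $O$. Positive outcomes favor $\mathbf l_1$.

### 3.1 Considerateness

A list is **considerate** [9] if $s(\mathbf m_r)\le r$ for all $r$. It is a **prefix list** [11] if each $\mathbf m_r$ is the highest document of $\mathbf l_1$ or of $\mathbf l_2$ that has not yet been shown. Every prefix list is considerate.

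### 3.2 Fidelity

Except in Section 6.4, we consider *rank-based users*:
$$P(c_r=1\mid\mathbf m)=\eta_r+\theta_r\,a(\mathbf m_r),\qquad\theta_r\ge0,$$
where $a(d)\in[0,1]$ is the relevance of $d$. This is the affine model of position and trust bias [15]. Clicks at different ranks may be dependent.

Fidelity is defined for binary relevance. Clicks are *uncorrelated* if all $\theta_r$ are zero. They are *correlated with cutoff* $\kappa\le k$ if $\theta_r>0$ exactly when $r\le\kappa$. Ranking $\mathbf l_1$ *Pareto dominates* $\mathbf l_2$ if, among the relevant documents with $s(d)\le\kappa$, none is negative and at least one is positive. Following [6, 9], a method has **fidelity** if:

1. $E[O]=0$ under uncorrelated clicks;
2. under correlated clicks, $E[O]>0$ if $\mathbf l_1$ Pareto dominates $\mathbf l_2$, and $E[O]<0$ in the reverse case.

### 3.3 Counting every click

A **credit** is a function $\delta$ on $\mathcal D$ such that $\delta(d)$ has the sign of $\beta(d)-\alpha(d)$. It defines the outcome $O=\sum_rc_r\delta(\mathbf m_r)$. A distribution over lists is **balanced** for $\delta$ if
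$$E[\delta(\mathbf m_r)]=0\qquad(r=1,\dots,k).\tag{1}$$
The feasible solutions of OI are the balanced distributions over prefix lists.

A *credit function* sets $\delta(d)=g(\alpha(d),\beta(d))$ with the same $g$ for all rankings. A *discount* $f_1>\dots>f_{k+1}$ gives the credit function $f_\alpha-f_\beta$. The *linear* and *inverse rank* credit functions of [11] correspond to $f_r=-r$ and $f_r=1/r$.

**Lemma 1.** *Suppose that a distribution over considerate lists is balanced for $\delta$ and shows each untied $d$ at rank $s(d)$ with positive probability. Then the method has fidelity, and*
$$E[O]=\sum_da(d)\,\delta(d)\,\rho(d),\qquad\rho(d)=\sum_r\theta_rP(\mathbf m_r=d).\tag{2}$$

*Proof.* The terms containing $\eta_r$ vanish by (1). This gives (2) and the first requirement. Under correlated clicks, an untied document has $\rho(d)>0$ exactly when $s(d)\le\kappa$. This gives the second. ∎

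### 3.4 Additional properties

With $\theta_{k+1}=0$, an A/B test on the number of clicks measures
$$\Delta=\sum_da(d)\,(\theta_{\alpha(d)}-\theta_{\beta(d)}).$$
A method may be given an estimate $\hat\theta_1>\dots>\hat\theta_k>\hat\theta_{k+1}=0$. It is **calibrated** if $E[O]=\Delta$ for all $a$ and $\eta$ whenever $\theta=\hat\theta$.

We measure **sensitivity** by the variance of a calibrated outcome under *position-based users*. These have $\eta=0$ and $1\ge\theta_1>\dots>\theta_k>0$, and their clicks are independent given $\mathbf m$.

## 4 An Assessment of Optimized Interleaving and Multileaving

### 4.1 The linear and inverse rank credit functions

The obstruction involves four documents. A document with a large negative credit can only rarely be shown early. While it is withheld, a prefix list must follow $\mathbf l_1$, which may lead to another negative document.

**Lemma 2.** *Let $f$ be a discount, $w_r=f_r-f_{r+1}$, $1\le j\le k-3$ and $n\in\{k,k+1\}$. Suppose that the rankings agree above rank $j$ and continue from rank $j$ as*
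$$\mathbf l_1:\ A,B,C,\dots\qquad\qquad\mathbf l_2:\ D,C,A,B,\dots$$
*with $\alpha(D)=n$. If a balanced distribution over prefix lists exists, then*
$$f_j-f_n+w_{j+1}+w_{j+2}\le(w_j+2w_{j+1}+w_{j+2})\Big(2+\frac{\max(w_j,w_{j+2})}{w_{j+1}}\Big).\tag{3}$$

*Proof.* The credits are
$$\delta(A)=w_j+w_{j+1},\quad\delta(B)=w_{j+1}+w_{j+2},\quad\delta(C)=-w_{j+1},\quad\delta(D)=f_n-f_j.$$
At ranks $j$ and $j+1$ a prefix list shows $AB$, $AD$, $DA$ or $DC$. Let $p$ be the probability of the last three cases. Adding the constraints for these two ranks gives
$$0\le(1-p)(\delta(A)+\delta(B))+p(\delta(A)+\delta(D)),$$
so that
$$p\le\frac{w_j+2w_{j+1}+w_{j+2}}{f_j-f_n+w_{j+1}+w_{j+2}}.$$
After $AB$ comes $C$ or $D$, with credit at most $-w_{j+1}$. In the other cases the next document is $A$, $B$ or $C$, with credit at most $w_{j+1}+\max(w_j,w_{j+2})$. The constraint for rank $j+2$ therefore gives
$$p\ge\frac{w_{j+1}}{2w_{j+1}+\max(w_j,w_{j+2})}.$$
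Comparing the two bounds proves (3). ∎

**Theorem 3.** *OI has no solution for some pair of rankings of length $k$ if it uses the linear credit function and $k\ge11$, or the inverse rank credit function and $k\ge36$.*

*Proof.* Take $n=k+1$. For the linear function and $j=1$, inequality (3) reads $k+2\le12$.

For the inverse rank function take $j=16$. The right side of (3) is
$$\tfrac{25}{8}\big(\tfrac1{272}+\tfrac2{306}+\tfrac1{342}\big)<0.0411,$$
while the left side is at least $\frac1{16}-\frac1{37}+\frac1{306}+\frac1{342}>0.0416$. ∎

The linear function thus fails one rank beyond the length that had been checked.

### 4.2 All other credit functions

Call a credit function *always feasible* if OI has a solution for every two rankings of length $k$. The function may depend on $k$. Its *range* is the ratio of its largest to its smallest nonzero absolute value.

The ratio $\operatorname{Var}(O)/E[O]^2$ below is the number of impressions at which the standard error of the mean outcome falls to the size of its expectation.

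**Theorem 4.**

*(a) Every always-feasible credit function has range $2^{\Omega(k/\log k)}$. For each such function there is a case of Pareto domination under correlated clicks with $\operatorname{Var}(O)/E[O]^2\ge2^{\Omega(k/\log k)}$.*

*(b) Let $\varepsilon=1/(32k)$. The discount with $f_r=\varepsilon^r$ for $r\le k$ and $f_{k+1}=0$ is always feasible. Its range is at most $(32k)^k$.*

*Proof of (a).* Let $k\ge4$, and consider only rankings of the same $k$ documents. Every list then shows all of them, so (1) implies $\sum_d\delta(d)=0$. Applying this to transpositions and 3-cycles gives $g(i,j)=f_i-f_j$ for $i,j\le k$, where $f_i=g(i,k)$. By the sign condition, $f$ decreases strictly to $f_k=0$.

The range is at least $K=f_1/\min_{r<k}w_r\ge2$. Lemma 2 with $n=k$ gives
$$f_{r-1}w_r\le12\max(w_{r-1},w_r,w_{r+1})^2\qquad(2\le r\le k-2).\tag{4}$$

Split $\{1,\dots,k-1\}$ into at most $1+\log_2K$ intervals, on each of which $f_r\in(\Phi,2\Phi]$ for some $\Phi\le f_1$. Fix one interval and put
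$$x_r=\log_2\frac{\Phi}{12w_r}\le\log_2K.$$
Call $r$ an *anchor* if it is an endpoint of the interval or if $x_r<1$. The latter means $w_r>\Phi/24$. Since the $w_r$ in the interval sum to at most $2\Phi$, there are at most 50 anchors.

If $r$ is not an anchor, then (4) shows that a neighbor $r'$ has $x_{r'}<x_r/2$. Repeating this step reaches an anchor in at most $1+\log_2\log_2K$ moves. Hence
$$k-1\le50\,(1+\log_2K)(3+2\log_2\log_2K),$$
and $\log K=\Omega(k/\log k)$.

Now take
$$\mathbf l_1=(d_1,\dots,d_k),\qquad\mathbf l_2=(d_k,d_1,\dots,d_{k-1}).\tag{5}$$
Let $d_i$ be the only relevant document, where $i<k$ minimizes $w_i$. Let clicks be independent with $\eta_r=\theta_r=1/3$. Then $\mathbf l_1$ Pareto dominates, $E[O]=w_i/3$, and $\operatorname{Var}(O)=\frac29\sum_d\delta(d)^2\ge\frac29f_1^2$. The ratio is at least $2K^2$. ∎

*Proof of (b).* Continue prefix lists until they order all of $\mathcal D$. For a distribution over these orderings, the *value at level* $\ell$ is the expected total credit of the first $\ell$ documents. It suffices to make all values zero and then truncate the lists.

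Let $N_t=\{d:s(d)=t\}$ and $U_t=N_1\cup\dots\cup N_t$, and write $\delta(S)$ for the total credit of a set $S$. We have $|N_t|\le2$ and $\delta(\mathcal D)=0$. Every untied document satisfies $(1-\varepsilon)f_{s(d)}\le|\delta(d)|\le f_{s(d)}$. Consequently,
$$\sum_{d\notin U_{t-1}}|\delta(d)|\le3f_t,\qquad|\delta(U_{t-1})|\le3f_t,\qquad|\delta(U_t)|\le3\varepsilon f_t.$$

The *base* distribution shows $N_1,N_2,\dots$ in turn, each in uniformly random order. If $N_t\neq\emptyset$, call $|U_{t-1}|$ the *entry level of depth* $t$. If $|N_t|=2$, call the next level the *middle level of depth* $t$. The only other level is $|\mathcal D|$, whose value is always zero. We correct the values by moving probability from the base to other distributions.

*Corrections.* Suppose that the rankings have different top-$(t-1)$ sets and that $\mathbf l_1(t)\in N_t$. Among the documents with $\beta\le t-1<\alpha$, let $y$ have the largest $\beta$, and put $j=\beta(y)$. Follow the base through $U_{j-1}$ and then take documents from $\mathbf l_1$ through $\mathbf l_1(t)$. By the choice of $y$, the set shown is now $U_{t-1}$ with $y$ replaced by $\mathbf l_1(t)$. Next show $y$, then the rest of $N_t$, and then follow the base again.

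This produces prefix lists. Compared with the base:

- The value at the entry level of depth $t$ rises by $\delta(\mathbf l_1(t))-\delta(y)\ge(1-\varepsilon)f_j\ge(1-\varepsilon)f_{t-1}$.
- No value changes by more than $3f_j$, which is at most four times that rise.
- The value at the middle level of depth $t$ changes by at most $f_t$, and greater depths are unaffected.

If $\mathbf l_2(t)\in N_t$, the symmetric correction lowers the entry value.

*Entry levels.* Treat these in order of decreasing depth. Let $v_t$ be the value when depth $t$ is reached. Assume inductively that $|v_{t'}|\le4f_{t'}$ at all greater depths. Then
$$|v_t-\delta(U_{t-1})|\le16\sum_{t'>t}f_{t'}\le17\varepsilon f_t,$$
so $|v_t|\le4f_t$ as well.

If the top-$(t-1)$ sets agree, every prefix list starts with $U_{t-1}$ and $v_t=0$. Otherwise a correction of the required sign exists. This is immediate when both $\mathbf l_1(t)$ and $\mathbf l_2(t)$ belong to $N_t$. If only $\mathbf l_1(t)$ does, then it is positive and
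$$v_t\le\delta(U_t)-\delta(\mathbf l_1(t))+17\varepsilon f_t\le-(1-21\varepsilon)f_t<0,$$
so a rise is what we need. The remaining case is symmetric. Canceling $v_t$ uses probability at most $4\varepsilon/(1-\varepsilon)\le5\varepsilon$.

*Middle levels.* The base value at depth $t$ is $\delta(U_t)-\delta(N_t)/2$, which has absolute value at most $4\varepsilon f_t$. After the preceding corrections, the absolute value is at most $(4+17+5)\varepsilon f_t$. Fixing the order of $N_t$ in the base changes this value by at least $(1-\varepsilon)f_t$ in either direction, and changes no other value. So probability $27\varepsilon$ suffices to cancel it.

In total we have moved probability at most $32k\varepsilon=1$. ∎

### 4.3 Three or more rankers

For multileaving, neither other credits nor other considerate lists help.

**Proposition 5.** *For every $k\ge2$ there are three rankings for which no distribution over considerate lists is balanced for all pairs of rankers, whatever credit is chosen for each pair.*

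*Proof.* Let the rankings begin with $AB$, $AC$ and $BA$. A considerate list starts with a top document of some ranker, so with $A$ or $B$. For the first and second rankers, $\delta(A)=0<\delta(B)$. Balance therefore forces $A$ to be first with probability one. For the first and third rankers, $\delta(A)>0$, which violates balance. ∎

## 5 A Novel Interleaved Comparison Method

We now introduce **Duel Interleaving** (DI). A deterministic schedule pairs positive with negative documents, and one coin per pair determines the list.

### 5.1 List construction

**Algorithm 1: the schedule.** Start with no *pending pairs*. For $r=1,\dots,k$:

1. If $\mathbf l_1(r)=\mathbf l_2(r)$, call $r$ a *tied rank*.
2. If $(\mathbf l_2(r),\mathbf l_1(r))$ is a pending pair, remove it and call $r$ a *closing rank*.
3. In all other cases call $r$ a *duel*.
   - Let $X_r$ be $\mathbf l_1(r)$ if that document is positive, and its pending partner otherwise.
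   - Let $Y_r$ be $\mathbf l_2(r)$ if that document is negative, and its pending partner otherwise.
   - Remove the pairs containing $\mathbf l_1(r)$ or $\mathbf l_2(r)$, and add $(X_r,Y_r)$.

For a duel $r$, put $\pi(r)=\min(e(X_r),e(Y_r))$. A participant $d$ is *long* if $e(d)>\pi(r)$ and *short* otherwise. The duel is *even* if both participants are short. Let $\Gamma(d)$ be the set of duels in which $d$ participates.

**Lemma 6.** *The schedule is well defined. In each duel, $X_r$ is positive, $Y_r$ is negative and $\pi(r)>r$. The first duel of an untied document $d$ is $s(d)$. A long participant has its next duel at $\pi(r)$, and a short participant has no further duel. The closing ranks correspond one-to-one, through $\pi$, to the even duels with $\pi(r)\le k$.*

*Proof.* We claim that after rank $r$ the pending pairs partition $\{d:s(d)\le r<e(d)\}$ into pairs of a positive and a negative document.

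At an untied rank $r$, the document $\mathbf l_1(r)$ is either positive with $s=r$, or negative with $e=r$ and hence pending. The symmetric statement holds for $\mathbf l_2(r)$, and no other document has $s=r$ or $e=r$. A partner of one of these two documents can therefore have $e=r$ only at a closing rank. Thus Steps 2 and 3 preserve the claim.

The pair $(X_r,Y_r)$ stays pending until rank $\pi(r)$. If $\pi(r)\le k$, Step 2 applies there when the duel was even. Otherwise Step 3 enters its long participant into a new duel. ∎

It follows that for every sequence $h$ and every untied document $d$,
$$\sum_{r\in\Gamma(d)}(h_r-h_{\pi(r)})=h_{s(d)}-h_{e(d)}.\tag{6}$$

**Algorithm 2: the result list.** Every untied document owns a *seat*, which it initially occupies. Tied documents are shown at their common rank. At each duel $r$, in increasing order:

1. With an independent coin, choose the seat of $X_r$ with probability $p_r$ and the seat of $Y_r$ otherwise.
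2. Show the occupant of the chosen seat at rank $r$. Call the occupant of the other seat the *loser*.
3. If there is a long participant, put the loser in that participant's seat. Otherwise show the loser at rank $\pi(r)$, or drop it if $\pi(r)=k+1$.

By Lemma 6, every rank receives one document. No document is shown twice, and no untied document is shown before its first duel. Hence **the list is considerate for any choice of the $p_r$**.

### 5.2 Existence of a balanced distribution

Choose any weights $u_r>0$ for the duels, and put
$$R_r(d)=\sum_{t\in\Gamma(d),\ t\ge r}u_t,\qquad\delta(d)=\pm R_{s(d)}(d),\qquad p_r=\frac{R_r(Y_r)}{R_r(X_r)+R_r(Y_r)}.\tag{7}$$
The sign is that of $d$, and tied documents get credit zero.

**Theorem 7.** *For any two rankings and any positive weights, DI with (7) is considerate and balanced, and has fidelity for rank-based users. In particular, for every discount $f$ a balanced distribution over considerate lists exists and can be sampled in $O(k)$ operations.*

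*Proof.* We show by induction that, just before duel $r$, the occupants of the seats of $X_r$ and $Y_r$ have expected credits $R_r(X_r)$ and $-R_r(Y_r)$. At the first duel of a seat this is the definition of $\delta$.

The coin is independent of the occupants, so
$$E[\delta(\mathbf m_r)]=p_rR_r(X_r)-(1-p_r)R_r(Y_r)=0.$$
The loser therefore has expected credit $R_r(X_r)-R_r(Y_r)$.

A short participant has $R_r=u_r$. If $X_r$ is long, the loser's expected credit is thus $R_{\pi(r)}(X_r)$. If $Y_r$ is long, it is $-R_{\pi(r)}(Y_r)$. This continues the induction. In an even duel it is zero, so closing ranks are balanced too. Tied ranks have credit zero.

Since $0<p_r<1$, Lemma 1 gives fidelity. For a discount, take $u_r=f_r-f_{\pi(r)}$. Then (6) gives $\delta=f_\alpha-f_\beta$. ∎

*Example.* For $\mathbf l_1=ABCD$ and $\mathbf l_2=BDCA$, the linear credits of $A,B,C,D$ are $3,-1,0,-2$. The duels are $(A,B)$ with $p_1=1/4$ and $(A,D)$ with $p_2=1/2$. DI shows $ABCD$, $ADCB$, $BACD$ and $BDCA$ with probabilities $\frac18,\frac18,\frac38,\frac38$. The list $ADCB$ is considerate but is not a prefix list.

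On the instance used in Theorem 4(a), DI with linear credits has $\operatorname{Var}(O)/E[O]^2=2k(k-1)$.

### 5.3 Calibration

By (2), calibration requires $\delta(d)\rho(d)=\hat\theta_{\alpha(d)}-\hat\theta_{\beta(d)}$ when $\theta=\hat\theta$. This condition is circular, because the credits determine the coins and the coins determine $\rho$. The schedule lets us solve it one duel at a time. Write $\omega_r=\hat\theta_r-\hat\theta_{\pi(r)}$.

**Theorem 8.** *For any two rankings and any estimate $\hat\theta$, there are weights $0<u_r\le2\omega_r/\hat\theta_r$ for which DI with (7) is calibrated. They can be computed with $O(k)$ arithmetic operations and square roots. The method has fidelity for rank-based users whether or not $\hat\theta$ is correct.*

*Proof.* Define the exposure of a document as $\hat\theta$ at its displayed rank, or zero if it is dropped. Let $\sigma_r(d)$ be the expected exposure of whichever document occupies the seat of $d$ at duel $r$. Let $\tau_r\le\hat\theta_r$ be the expected exposure of the loser. Algorithm 2 moves occupants without regard to their identity, so $\tau_r$ depends only on the probabilities of later coins.

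We choose the weights from the last duel to the first, so that both participants of each duel satisfy
$$\sigma_r(d)R_r(d)=\hat\theta_r-\hat\theta_{e(d)}.\tag{8}$$

Let $S$ be a short participant of duel $r$ and $L$ the other participant. Put $v=R_{\pi(r)}(L)$ if $L$ is long, and $v=0$ otherwise. Then
$$\tau_rv=\hat\theta_{\pi(r)}-\hat\theta_{e(L)}.$$
For a long $L$ this is (8) at $\pi(r)$, and in an even duel both sides vanish.

If $u_r=u$, the seat of $S$ is chosen with probability $(u+v)/(2u+v)$. Therefore
$$\sigma_r(S)R_r(S)=u\,\frac{(u+v)\hat\theta_r+u\tau_r}{2u+v}=:\psi(u),$$
$$\sigma_r(L)R_r(L)=(u+v)\,\frac{u\hat\theta_r+(u+v)\tau_r}{2u+v}=\psi(u)+\tau_rv.$$
Both instances of (8) thus reduce to the single equation $\psi(u)=\omega_r$, which is quadratic after clearing the denominator. The function $\psi$ is continuous and satisfies $u\hat\theta_r/2\le\psi(u)\le u\hat\theta_r$. So there is a solution in $[\omega_r/\hat\theta_r,\,2\omega_r/\hat\theta_r]$.

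When $\theta=\hat\theta$ we have $\rho(d)=\sigma_{s(d)}(d)$. Equations (8) and (2) then give $E[O]=\Delta$. Fidelity follows from Theorem 7. ∎

Theorem 8 has no analogue on prefix lists, even with credits tailored to the rankings. Take the pair in Lemma 2 with $j=1$ and $n=k=12$, ranking the same documents, and let $\hat\theta_r=1-\varepsilon r$ for $r\le k$. As $\varepsilon\to0$, every $\rho(d)$ tends to 1, so calibration forces $\delta/\varepsilon$ to tend to the linear credit. A limit point of the balanced distributions would then be balanced for that credit, contradicting (3).

Together with Proposition 5, this answers RQ2.

## 6 Sensitivity Results and Analysis

All variances in this section are taken under position-based users with $\theta=\hat\theta$. Put
$$\lambda(d)=\theta_{s(d)}-\theta_{e(d)},\qquad V=\sum_da(d)\frac{\lambda(d)^2}{\theta_{s(d)}},\qquad\bar c=\max_d\theta_{s(d)}a(d).$$
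Thus $\bar c$ is the largest click probability on a considerate list.

### 6.1 A limit for all considerate methods

The benchmark follows from the Cramér–Rao argument.

**Theorem 9.** *Suppose that a procedure knows $\theta$ and shows $T$ considerate lists, possibly adaptively, to independent position-based users. If its estimate $\hat\Delta$ is unbiased for all $a\in(0,1)^{\mathcal D}$, then $\operatorname{Var}(\hat\Delta)\ge(1-\bar c)V/T$ for every such $a$.*

*Proof.* Averaging over internal randomness, we may assume that $\hat\Delta$ is a function of the lists and clicks, which take finitely many values. Perturb $a$ in the direction
$$h(d)=a(d)\,\frac{\theta_{\alpha(d)}-\theta_{\beta(d)}}{\theta_{s(d)}},$$
and let $S$ be the derivative of the log-likelihood. Then $E[S]=0$, and differentiating $E[\hat\Delta]=\Delta$ gives $E[\hat\Delta S]=V$.

Showing $d$ at rank $r\ge s(d)$ adds a martingale difference to $S$ with conditional variance
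$$\frac{h(d)^2\theta_r}{a(d)(1-\theta_ra(d))}\le\frac{a(d)\lambda(d)^2}{(1-\bar c)\theta_{s(d)}}.$$
Each document is shown at most $T$ times, so $E[S^2]\le TV/(1-\bar c)$. The Cauchy–Schwarz inequality completes the proof. ∎

### 6.2 One credit per document

**Theorem 10.** *For all rankings and relevances, the method of Theorem 8 satisfies*
$$\operatorname{Var}(O)\le\big(4+2\ln(\theta_1/\theta_k)\big)V.$$
*For $\theta_r=1/r$, this factor has the best possible order among calibrated methods that use a credit and a balanced distribution over considerate lists.*

*Proof.* Put $b=a\delta$ and $F=E[O\mid\mathbf m]=\sum_r\theta_rb(\mathbf m_r)$. The Efron–Stein inequality [1, Theorem 3.1] states that
$$\operatorname{Var}(F)\le\sum_rp_r(1-p_r)E[(D_rF)^2],$$
where $D_rF$ is the difference between the values of $F$ for the two results of coin $r$.

Changing coin $r$ exchanges the two occupants $x,y$ between rank $r$ and some later rank $r'\le k+1$. Nothing else moves. Hence $|D_rF|\le\theta_r|b(x)-b(y)|$. Since
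$$p_r(1-p_r)(b(x)-b(y))^2\le p_rb(x)^2+(1-p_r)b(y)^2,$$
we obtain $\operatorname{Var}(F)\le\sum_r\theta_r^2E[b(\mathbf m_r)^2]$. Adding the expected conditional variance of the clicks gives
$$\operatorname{Var}(O)\le\sum_r\theta_rE[a(\mathbf m_r)\delta(\mathbf m_r)^2]=\sum_da(d)\lambda(d)|\delta(d)|.$$

Fix an untied $d$, and put $t=\sum_{r\in\Gamma(d)}(1-\theta_{\pi(r)}/\theta_r)$. Theorem 8 gives $|\delta(d)|\le2t$. Each term is at most $\ln(\theta_r/\theta_{\pi(r)})$, except that a term with $\pi(r)=k+1$ equals 1. So $t\le1+\ln(\theta_1/\theta_k)$. Also,
$$\frac{\lambda(d)}{\theta_{s(d)}}=1-\prod_{r\in\Gamma(d)}\frac{\theta_{\pi(r)}}{\theta_r}\ge1-\exp(-t)\ge\frac t{1+t}.$$
Thus $|\delta(d)|\le2(1+t)\lambda(d)/\theta_{s(d)}$, which proves the upper bound.

For the lower bound, take the rankings (5) with $a\equiv1/2$. Then $V\le\theta_1-\theta_k$. For $i<k$, considerateness gives $\rho(d_i)\le\theta_i$, so calibration forces $\delta(d_i)\ge1/(i+1)$. The credits sum to zero, so $|\delta(d_k)|\ge\ln k-1$. The click noise on $d_k$ alone contributes variance at least
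$$\tfrac14\rho(d_k)\delta(d_k)^2=\tfrac14(\theta_1-\theta_k)|\delta(d_k)|\ge\tfrac14(\ln k-1)V.\qquad∎$$

### 6.3 Rank-dependent credits

We can remove the logarithm by letting credits depend on the displayed rank. This variant does not count every click: it scores a document only at the ranks in $\Gamma(d)$. Put
$$\zeta_r=\sqrt{\hat\theta_r}-\sqrt{\hat\theta_{\pi(r)}},\qquad Z_r(d)=\sqrt{\hat\theta_r}-\sqrt{\hat\theta_{e(d)}},\qquad Z(d)=Z_{s(d)}(d).$$
In an even duel, use a fair coin. Otherwise choose the seat of the long participant $L$ with probability
$$\frac{\zeta_r}{Z(L)+Z_r(L)}\le\frac12.$$
With $Q_r(d)=P(\mathbf m_r=d)$, the outcome is
$$O=\sum_{\text{duels }r}c_r\frac{\omega_r}{\hat\theta_r}\left(\frac{\mathbf 1[\mathbf m_r=X_r]}{Q_r(X_r)}-\frac{\mathbf 1[\mathbf m_r=Y_r]}{Q_r(Y_r)}\right).\tag{9}$$

**Theorem 11.** *This method is considerate and calibrated, and has fidelity for rank-based users whether or not $\hat\theta$ is correct. For position-based users with $\theta=\hat\theta$, it satisfies $\operatorname{Var}(O)\le16V$ for all rankings and relevances.*

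*Proof.* Until its last duel, a document leaves its seat only by being shown. By induction along $\Gamma(d)$, it still occupies its seat at duel $r$ with probability
$$\frac{Z(d)+Z_r(d)}{2Z(d)}\ge\frac12.\tag{10}$$
If $d$ is long, it follows that $Q_r(d)=\zeta_r/(2Z(d))$. If $d$ is short, then $Z_r(d)=\zeta_r$ and its seat is chosen with probability at least $1/2$. In both cases,
$$Q_r(d)\ge\frac{\zeta_r}{2Z(d)}>0.$$

For a rank-based user, (9) gives
$$E[O]=\sum_{\text{duels }r}\frac{\theta_r}{\hat\theta_r}\,\omega_r\,\big(a(X_r)-a(Y_r)\big).$$
By (6), this equals $\Delta$ when $\theta=\hat\theta$. It is zero under uncorrelated clicks. If $\mathbf l_1$ Pareto dominates, no $Y_r$ with $r\le\kappa$ is relevant, and some relevant $d$ equals $X_{s(d)}$ with $s(d)\le\kappa$. The sum is then positive. The reverse case is symmetric.

For the variance, write $O=\sum_dO_d$, collecting the terms of each document. Since $\omega_r\le2\sqrt{\theta_r}\,\zeta_r$ and $\sum_{r\in\Gamma(d)}\zeta_r=Z(d)$,
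$$E[O_d^2]=a(d)\sum_{r\in\Gamma(d)}\frac{\omega_r^2}{\theta_rQ_r(d)}\le8a(d)Z(d)^2\le8a(d)\frac{\lambda(d)^2}{\theta_{s(d)}}.\tag{11}$$

Generate the click on each document from its own independent uniform variable. Then $O_d$ depends only on that variable and on the coins in $\Gamma(d)$. Each independent variable therefore affects at most two of the $O_d$.

The Hoeffding decomposition [5] writes each $O_d$ as a sum of components indexed by subsets of its variables, with components for different subsets orthogonal. Each nonempty subset occurs for at most two documents. Hence $\operatorname{Var}(O)\le2\sum_d\operatorname{Var}(O_d)\le16V$. ∎

Theorems 9 and 11 answer RQ3. The optimal variance per impression lies between $(1-\bar c)V$ and $16V$, whether or not fidelity is required. For $\bar c\le1/2$ these bounds differ by a factor of at most 32.

They also show where the gain over A/B testing comes from. An evenly split A/B test on click counts has variance at least $2(1-\bar c)\sum_da(d)\theta_{s(d)}$ per impression. In $V$, the term of each document is multiplied by $(1-\theta_{e(d)}/\theta_{s(d)})^2$, the square of its relative change in exposure.

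### 6.4 Cascade users

In cascade models, such as those simulated in [9], examination depends on earlier results. Suppose more generally that
$$P(c_r=1\mid\mathbf m,c_1,\dots,c_{r-1})=\eta(H_r)+\theta(H_r)\,a(\mathbf m_r),\qquad\theta(H_r)\ge0,$$
where $H_r$ records the documents and clicks above rank $r$. Clicks are uncorrelated if $\theta\equiv0$. They are correlated with cutoff $\kappa$ if, for every list, $E[\theta(H_r)\mid\mathbf m]$ is positive exactly when $r\le\kappa$.

Let $I_r$ indicate that both seats in duel $r$ are occupied by their owners. Modify (9) by multiplying term $r$ by $I_r$ and replacing $Q_r(d)$ with $P(\mathbf m_r=d,\,I_r=1)$.

**Theorem 12.** *The modified method is considerate and has fidelity, under binary relevance, for all these users. It remains calibrated for rank-based users. For position-based users with $\theta=\hat\theta$, its variance is at most $64V_1$, where $V_1$ is the value of $V$ at $a\equiv1$.*

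*Proof.* Two documents meet in at most one duel, so whether they still occupy their seats depends on disjoint sets of coins. By (10), $E[I_r]\ge1/4$, and each denominator in (9) shrinks by at most a factor 2.

Given the earlier coins and clicks, term $r$ has mean
$$\frac{I_r}{E[I_r]}\,\frac{\theta(H_r)}{\hat\theta_r}\,\omega_r\,\big(a(X_r)-a(Y_r)\big).$$
Fidelity follows as in Theorem 11. For rank-based users, the modification leaves the expectation of each term unchanged, which gives calibration.

For the variance, let $F$ be the sum of these conditional means. Then $O-F$ is a sum of martingale differences. By (11) and the bound on the denominators, its variance is at most $16V\le16V_1$.

A coin with long participant $L$ changes $F$ by at most $4\lambda(L)$, and coins of even duels do not affect $F$. Over the duels in which $L$ is long, the probabilities of choosing its seat sum to at most 1. Efron–Stein therefore gives $\operatorname{Var}(F)\le16\sum_d\lambda(d)^2\le16V_1$. Adding the two standard deviations proves the bound. ∎

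## 7 Conclusion

Optimized Interleaving does not always have a solution, and a credit function can guarantee one only through a nearly exponential range of values. The cause is the prefix constraint. On considerate lists, every pair of rankings has a solution for every discount, and Duel Interleaving samples it in linear time.

For two rankers, the guarantees of interleaving and of counterfactual evaluation can therefore be combined. One method can have fidelity without knowing the position bias, and be unbiased for the A/B click difference when its estimate of that bias is correct. For position-based users with known bias and click probabilities bounded away from one, fidelity costs only a constant factor in variance among considerate methods.

Our results are theoretical. Considerateness allows a document to be shown below both of its original ranks, and the effect of DI on real users remains to be measured. We have not proved feasibility of OI for $k\le10$, and the exponents in Theorem 4 differ by logarithmic factors. With three or more rankers, Proposition 5 shows that not every click can always be counted. The best variance attainable with fidelity on each such instance is a question for future work.
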